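# A Consistency Zone for Concatenated Maximum Likelihood That Does Not Shrink with the Size or Depth of the Species Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Species trees are commonly estimated by maximum likelihood (ML) on a concatenated alignment. Under the multispecies coalescent, this estimator is consistent for three clocklike taxa under a simple substitution model, but it can be misleading for larger trees. We give conditions for its success that involve neither the number of taxa nor the depth of the tree. Suppose that all populations have the same mutation parameter θ, that every branch is between 1 and B coalescent units long, and that θ is below a constant depending only on B and the number of states. Then concatenated ML recovers the unrooted species tree on n taxa from O(log n) loci, although a typical gene tree may lack a quarter of its splits. Branch lengths are fitted without constraint, and no clock is assumed. The data and the analysis may use different time-reversible models, with rates bounded in terms of B. In the same low-rate regime, we also allow unequal population sizes and radiations of bounded size containing arbitrarily short branches. All branches outside the radiations are then recovered, provided that the internal ones exceed an explicit logarithmic threshold. We do not compute the bound on θ.

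**Key words:** phylogenomics, supermatrix, statistical consistency, lineage sorting, taxon sampling, model misspecification.

## Introduction

Incomplete lineage sorting gives different loci different gene trees. A supermatrix analysis ignores this and fits one tree to all sites. Following DeGiorgio and Degnan (2010), we write SM-ML for maximum likelihood applied in this way.

Most of what is known about SM-ML under the multispecies coalescent is negative. Kubatko and Degnan (2007) found by simulation that it can converge to a wrong tree, and Roch and Steel (2015) proved this for six taxa. Related failures have been established for partitioned likelihood (Roch et al. 2019) and for parsimony (Rickert et al. 2025). These failures are not confined to the anomaly zone (Mendes and Hahn 2018).

DeGiorgio and Degnan (2010) proved that SM-ML is consistent for three clocklike taxa under a binary substitution model. They therefore proposed assembling the species tree from supermatrix rooted triples. Distances and invariants computed from concatenated data also recover the species tree (Chifman and Kubatko 2015; Dasarathy et al. 2015; Allman et al. 2019). All of these approaches replace the analysis that is usually performed.

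The simulations of DeGiorgio and Degnan raise a question about that analysis itself. SM-ML deteriorated when taxa were added, even though branches became less extreme, and one added taxon could make it misleading. Does the region in which concatenation is safe disappear as trees grow?

Existing arguments do not answer this question. For fixed n, consistency under sufficiently weak lineage sorting follows by continuity, but the resulting threshold depends on n. The approximation of likelihood by parsimony (Tuffley and Steel 1997; Štefankovič and Vigoda 2011; Roch and Steel 2015) requires substitutions to be rare on the *whole tree*. Roch and Sly (2017) treated trees of any size and depth, but assumed a single gene tree, a correct model, and a search over a bounded grid of branch lengths.

Here we prove that the safe region does not disappear. We require substitutions to be rare on *each branch*, and branch lengths outside radiations to be comparable. The whole tree may carry arbitrarily many substitutions per site, and a branch may be arbitrarily far from every leaf. With equal population sizes, one coalescent unit per branch is then enough. To our knowledge, no published guarantee for SM-ML under lineage sorting is uniform in the number of taxa.

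The proof compares an incorrect tree with a repaired copy and shows that all error terms are proportional to the size of the repair. Measuring the discrepancy by a number of repairs follows Roch and Sly (2017). Our repair region resembles the kernel of Allen and Steel (2001). To control ancestral states, we use a three-level recursion of the kind used by Clancy et al. (2025).

## Methods

### Species Trees and Target Trees

Let $\sigma$ be a rooted binary species tree on $n\ge4$ taxa, with one sequence sampled per taxon. Branch $e$ has length $\tau_e$ in expected substitutions per site. Two lineages on it coalesce at rate $2/\theta_e$, so its length in coalescent units is $x_e=2\tau_e/\theta_e$. Let $\theta_{\max}$ be the largest parameter of an ancestral population, including the population above the root.

A *target tree* $S$ is obtained by contracting a set of internal branches of $\sigma$ that includes at least one branch at the root. Contracting only one root branch gives the unrooted topology of $\sigma$. Contracting more allows radiations to be left unresolved. Each edge of $S$ is a branch of $\sigma$. We identify each node of $S$ with the oldest node of $\sigma$ contracted into it, which also roots $S$.

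For an internal edge $e=vw$ of $S$, put
$$\kappa_e=\deg v+\deg w-5.$$
Thus $\kappa_e=1$ when $S$ is binary. For pendant edges, put $\kappa_e=0$.

### Support and Conflict

Let $e$ split the taxa into $A$ and $A^c$. For a gene tree $G$, let $G[A]$ be the subtree spanned by $A$, and let $|\cdot|$ denote total length.

The *support* $s_e$ is the expected length of the part of $G$ that induces exactly the split $A|A^c$. The *conflict* $\bar s_e$ is the expected length of $G[A]\cap G[A^c]$, where a substitution would divide both sides. By counting lengths,
$$s_e-\bar s_e=E\big(|G|-|G[A]|-|G[A^c]|\big).\tag{1}$$

## Theory

Fix a number of states $r\ge2$ and a constant $B\ge3$. We make the following assumptions, in which $\varepsilon>0$ sets the scale of substitution.

1. Every branch of $\sigma$ has $\tau_e\le B\varepsilon$, and $\theta_{\max}\le B\varepsilon$. Every edge of $S$ has $\tau_e\ge\varepsilon$, and every node of $S$ has degree at most $B$. Contracted branches may be arbitrarily short.

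2. One of the following holds.
   - (a) $S$ is binary, all ancestral populations have the same $\theta$, and $x_e\ge1$ for every internal edge of $S$.
   - (b) $x_e\ge3+\log(\kappa_e\theta_{\max}/\theta_e)$ for every internal edge of $S$.

3. There are $m$ independent loci, with lengths $L_1,\dots,L_m$. Put $q_m=\sum L_i^2/(\sum L_i)^2$, which is $1/m$ for equal lengths.
   - Each site has a gene tree distributed according to the multispecies coalescent on $\sigma$.
   - The site evolves by a stationary reversible Markov chain, drawn independently of the gene tree from a fixed distribution. Exit rates are at most $B$, and the mean substitution rate is 1.
   - Sites within a locus may be dependent in any way.

4. The fitted model consists of a distribution $\pi$ and, for each site, a finite mixture of rate matrices. These matrices are reversible with respect to $\pi$ and have off-diagonal entries in $[1/B,B]$. SM-ML maximizes over unrooted binary topologies, over branch lengths in $[0,\infty]$, and optionally over any family of such models.

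Assumption 3 allows invariable sites and recombination within loci. Assumption 4 covers the Jukes–Cantor model. It also covers the general time-reversible model with discrete gamma rates, when its parameters lie in a compact range. The fitted model need not contain the generating one.

Lemma 1 says that support outweighs conflict on every edge. Theorem 2 turns this local fact into a statement about the global maximum of the likelihood. The proofs are in the Appendix.

**Lemma 1** *Under Assumptions 1 and 2, $s_e-\kappa_e\bar s_e\ge0.03\,\varepsilon$ for every edge $e$ of $S$.*

**Theorem 2** *There are positive constants $\varepsilon_0$ and $C_0$, depending only on $r$ and $B$, with the following property. Let Assumptions 1–4 hold with $\varepsilon\le\varepsilon_0$, let $0<\alpha<1$, and suppose that*
$$1/q_m\ge C_0\,\varepsilon^{-2}\log(n/\alpha).$$
*Then, with probability at least $1-\alpha$, the following holds for every fitted model and every binary topology $T$ that lacks a split of $S$. Some binary topology displaying all splits of $S$ has a maximized log-likelihood that exceeds that of $T$ by at least $0.01\,\varepsilon\log(1/\varepsilon)$ per site. In particular, every SM-ML tree displays $S$.*

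Taking $\varepsilon=\theta/2$ and contracting one root branch gives the following case.

**Corollary 3** *Suppose that all populations have the same $\theta\le2\varepsilon_0$, and that every branch is between 1 and $B$ coalescent units long. Under Assumptions 3 and 4, SM-ML is a statistically consistent estimator of the unrooted species tree topology as $q_m\to0$, for every $n$ and every tree shape. For a fixed error probability, $O(\theta^{-2}\log n)$ loci of equal length suffice.*

## Discussion

### Overview of Results and Implications

Concatenation can succeed on large trees without gene trees being close to the species tree. A quartet around an edge of one coalescent unit is discordant with probability $\tfrac23\exp(-1)\approx0.245$. If all internal edges have this length, a gene tree lacks on average at least 24% of the internal splits of the species tree. Nevertheless, in the setting of Corollary 3, SM-ML finds all of them.

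Some lower bound on coalescent lengths is necessary, by the examples of Roch and Steel (2015). We do not claim that 1 is the smallest bound that works. For loci of bounded length, the order $\log n$ cannot be improved, because there are $\exp(\Theta(n\log n))$ topologies to distinguish.

### Taxon Sampling and Depth

Added taxa cannot make SM-ML misleading about $S$ as long as the enlarged tree satisfies the assumptions with the same constants. Under Assumption 2(b), an error within a radiation does not spread to the branches outside it.

Depth is not an obstacle either. In a balanced tree with $2^h$ taxa, the central branch is at least about $h\varepsilon$ substitutions from every leaf. For large $h$, comparisons of a few taxa across that branch are saturated under a single-rate model. Yet, for fixed $\varepsilon$, SM-ML on all taxa recovers the branch from $O(h)$ loci.

### Limitations

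The proof gives a very small value of $\varepsilon_0$, so it does not certify a particular data set. Assumption 1 excludes families of trees with unbounded radiations, or with unbounded ratios between the lengths of target edges. Assumption 4 excludes a fitted class of invariable sites. The theorem concerns the global optimum, not the output of a search heuristic.

### Summary

At low substitution rates and with comparable branch lengths, concatenated ML has a consistency zone that is independent of the size and depth of the species tree. With equal population sizes, this zone includes trees whose branches are only one coalescent unit long.

## Appendix

The letters $C$ and $c$ denote positive constants depending only on $r$ and $B$. Further constants $K,\eta,M_1,M_2,D,W$ are fixed in that order during the proof. The constants $C$ and $c$ do not depend on these, but the constants in $O(\cdot)$ may. A term $o(1)$ can be made arbitrarily small, uniformly in $n$ and in all trees, by finally decreasing $\varepsilon_0$ and increasing $C_0$.

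Write $\lambda=\log(1/\varepsilon)$. Let $d(u,w)$ count the edges between two nodes of $S$.

After $x\ge1$ coalescent units, the number $j$ of ancestors of any sample has bounded moments, and (Tavaré 1984)
$$E[j-1]\le\sum_{i\ge2}(2i-1)\exp\!\big(-\tbinom i2x\big)\le4\exp(-x).\tag{2}$$
Hence the number of lineages at any node of $\sigma$ has first and second moments at most $C$. The subtree joining $j$ lineages that are present in one population has expected length at most $\theta_{\max}(j-1)$. Its length has second moment at most $C\theta_{\max}^2j^2$.

### Proof of Lemma 1

A pendant edge has $s_e\ge\tau_e$, so let $e$ be internal.

*Case (b).* The lineages entering $e$ need fewer than two coalescent units on average to coalesce. Thus $s_e\ge\tau_e-\theta_e$. Conflict lies on the part of $G[A]$ above $e$, where $A$ is the clade below $e$. By (2),
$$\kappa_e\bar s_e\le4\kappa_e\theta_{\max}\exp(-x_e)\le0.2\,\theta_e.$$
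Since $\theta_e\le\frac23\tau_e$, the difference is at least $0.2\,\tau_e$.

*Case (a).* We work in coalescent units. First, the expected length of a split does not depend on where $\sigma$ is rooted. To see this, add symmetric two-state mutation. By the duality of the coalescent and the Wright–Fisher diffusion, a site is obtained by running a stationary diffusion down $\sigma$ and sampling one allele at each leaf (see Stoltz et al. 2021). The diffusion is reversible, so pattern probabilities do not depend on the root. Their first-order terms in the mutation rate give the expected split lengths.

Reroot at one end of $e$, and let $x\ge x_e$ be the length of the unrooted edge. Let $k,l\ge2$ be the independent numbers of lineages arriving at its two ends from the subtrees on either side. Let $j$ of the $k$ lineages survive along the edge.

The expected time on the edge with at least two lineages is $E[2/j-2/k]$. A sample of size $i$ from one population has expected tree length $2H_{i-1}$, where $H_i$ is the $i$th harmonic number. Equation (1) therefore gives
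$$\begin{aligned}s_e-\bar s_e&=x-2+E\Big[\frac2k+\frac2l\Big]-E\sum_{i=2}^{j}\frac{2(l-1)}{i(i+l-1)}\\&\ge x-2+E\Big[\frac2k+\frac2l\Big]-E\Big[\frac{l-1}{l+1}\Big]E[2(H_j-1)].\end{aligned}\tag{3}$$

Start with a fixed number $k$ of lineages and run for one unit. Both $E[j]$ and $P(j\ge2)$ are concave in $k$. Indeed, their increments are the probabilities that an added lineage stays separate, in the second case while all the others merge, and these probabilities decrease with $k$.

For $k=2,3,4$, the values of $E[j]$ are $1.36788,\ 1.57671,\ 1.71247$. Those of $P(j\ge2)$ are $0.36788,\ 0.52693,\ 0.61289$. With $I=\mathbf 1\{k=2\}$, it follows for all $k\ge2$ and $x\ge1$ that
$$E[j]\le1.577+0.136(k-3)-0.07I,\qquad P(j\ge2)\le0.527+0.086(k-3)-0.07I.$$

We claim that every edge is left by $j$ lineages with $E[j]\le1.6$ and $P(j\ge2)\le0.54$. This holds for pendant edges. If it holds for two sister edges, their parent node has $E[k]\le3.2$ and $P(k=2)\ge0.21$. The last display then gives the claim for the edge above.

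Finally, use
$$\frac2k\ge\frac23-\frac{k-3}6+\frac I6,\qquad\frac{k-1}{k+1}\le\frac12+\frac{k-3}{10}-\frac I{15},$$
and $2(H_j-1)\le\frac13\mathbf 1\{j\ge2\}+\frac23(j-1)$. Then (3) is at least
$$x-2+\tfrac43-0.506\times0.58>x-0.97\ge0.03\,x.\qquad\square$$

### Events at a Single Site

Construct the substitution process from Poisson *marks* of rate $B$ on the gene tree, so that states change only at marks. For a node $v$ of $S$, let $Y_v$ be the state at $v$ of the lineage ancestral to the first taxon below $v$. Its distribution $\bar\pi$ is the same for all $v$.

Leaves are *quiet*. An internal node is quiet if no mark occurs within the three levels of $S$ below it, and at most one of its descendants three levels down is not quiet. A set of nodes is *uniform in state $y$* if its nodes are quiet and all lineages at them have state $y$. A node $u$ is *calm* if the nodes within distance 5 of it form a uniform set.

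For an edge $e$ with lower node $v$, consider the nodes within distance $W$ of $v$. The *inside* consists of $v$ and its descendants among these nodes. The *outside* consists of those that are neither ancestors nor descendants of $v$. We define two events:

- $\mathrm{Clean}_e$: the inside and the outside are uniform, in different states.
- $\mathrm{Conflict}_e$: neither the inside nor the outside is uniform.

Put $\gamma=2/\exp(1)<1$. Give an edge $vw$ the factor $\gamma/(\max(\deg v,\deg w)-1)$, and let $\omega(u,w)$ be the product of these factors along the path from $u$ to $w$. Each factor is at least $c$. On an internal edge, it is at least $\exp(-x_e)$ by Assumption 2. Moreover,
$$\sum_{w:\,d(u,w)=i}\omega(u,w)\le2\gamma^i.\tag{4}$$

**Lemma 4**

(a) *If $d(u,w)\le W$, including the case $u=w$, then $P(u\text{ and }w\text{ are both not calm})\le C\varepsilon\,\omega(u,w)+o(\varepsilon)$.*

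(b) *$P(\mathrm{Clean}_e)\ge s_e-o(\varepsilon)$ and $P(\mathrm{Conflict}_e)\le\bar s_e+o(\varepsilon)$.*

(c) *$P(Y_u\ne Y_w)\ge\varepsilon\min(d(u,w),W)-o(\varepsilon)$.*

**Proof.** Quietness is independent across disjoint clades. If $p$ bounds the probability that a proper descendant of $v$ is not quiet, then the probability for $v$ is at most $C\varepsilon+B^6p^2$. By induction, it is at most $C\varepsilon$ for every node.

Each event in (a) and (b) concerns a bounded set of nodes. Take their most recent common ancestor, and cut its clade at a level at least three below all of them. The nodes at that level, together with any leaves above it, form the *frontier*. Let $G_0$ be the part of the gene tree that joins the lineages at the frontier.

A *cause* is either a mark on $G_0$, or a frontier node that is not quiet or has a child or grandchild that is not quiet. Let $\Xi$ count the causes. Causes of the second kind are independent, and each has probability $O(\varepsilon)$. Also $E|G_0|^2=O(\varepsilon^2)$. By the Cauchy–Schwarz inequality,
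$$E[\Xi(\Xi-1)]=O(\varepsilon^{3/2}),$$
so we need only consider a single cause.

With a single cause, the non-quiet nodes above the frontier lie on one ancestral path. A single frontier cause therefore leaves all nodes of interest quiet and in one state. A single mark destroys quietness only at nodes at most three levels above it.

(a) Let $u^\circ$ be the highest node within distance 5 of $u$. A single mark that prevents $u$ from being calm lies in the set $G_u$. This set consists of the gene tree within 13 levels below $u^\circ$, together with the subtree joining the lineages at $u^\circ$. It suffices to prove $E|G_u\cap G_w|\le C\varepsilon\omega(u,w)$. This is immediate for $d(u,w)\le40$, so assume that the distance is larger.

Suppose that $w^\circ$ is an ancestor of $u^\circ$, or conversely. For the two sets to meet, lineages from the lower node must remain distinct along all but a bounded number of edges of the path from $u$ to $w$. Equation (2) gives the bound.

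Otherwise, let $j_u$ and $j_w$ count the ancestors of the two sets of lineages when they enter the node of $S$ at which their paths meet. These counts are independent. The expected intersection is at most $\theta_{\max}E[j_u-1]\,P(j_w\ge2)$, and (2) applies to both factors.

(b) Let $A$ be the clade below $e$. A single mark can destroy uniformity of the inside only if it lies on $G[A]$, and of the outside only if it lies on $G[A^c]$. A mark that changes no state cannot affect both. Thus $\mathrm{Conflict}_e$ requires either two causes or a substitution on $G[A]\cap G[A^c]$. By stationarity, the expected number of such substitutions is $\bar s_e$.

The part of $G$ that induces $A|A^c$ belongs to $G_0$ and lies below no inside or outside node. A substitution there gives $\mathrm{Clean}_e$ if it is the only cause. This has probability $s_e-O(\varepsilon^{3/2})$.

(c) The two lineages are separated by a gene tree path of length at least $\varepsilon d(u,w)$. For a stationary reversible chain, the probability of different states is nondecreasing in the length $t$ of the path. Its average over chains is $t-O(t^2)$. $\square$

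Lemma 4 and the events $\{Y_u=a\}$ involve $O(n^2)$ events in all. By Hoeffding's inequality, the frequency of each among the sites differs from its probability by more than $\xi\varepsilon$ with probability at most $2\exp(-2\xi^2\varepsilon^2/q_m)$. Thus, with probability at least $1-\alpha$, all these frequencies are within $o(\varepsilon)$ of their probabilities. **We fix such a data set for the rest of the proof.**

### Fitted States

Fix a fitted model and a binary topology $T$ that lacks a split of $S$. Choose branch lengths $t_f$ that maximize the likelihood on $T$ subject to $t_f\ge t_{\min}>0$. Our bounds will not depend on $t_{\min}$, so we may let it tend to zero at the end.

For a fitted rate matrix $Q$, write $M_f=\exp(t_fQ)$. Its entries lie between $c\min(t_f,1)$ and $1-c\min(t_f,1)$. Its off-diagonal entries are at most $Ct_f$. All entries of $\pi$ are at least $c$.

Choose a site uniformly at random, together with its true history. Given its pattern, draw the rate matrix $Q$ and the states $Z$ at the nodes of $T$ from the fitted posterior distribution. Write $\hat P$ and $\hat E$ for this experiment. Lemma 4 holds for $\hat P$.

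Let $p_f$ be the probability that $Z$ differs at the two ends of $f$. The derivative of the log-likelihood per site in $t_f$ is $\hat E[M_f'/M_f]$, with the entries evaluated at these two states. For small $t_f$ it is at least $cp_f/t_f-C$, and by optimality it is nonpositive. Therefore
$$p_f\le C\min(t_f,1).\tag{5}$$

Call $f$ *long* if $t_f>\varepsilon\lambda^2$ or $p_f>K\varepsilon$. Call it *tiny* if $t_f<\varepsilon^{1.1}$. Give tiny edges weight $w_f=2$, and all other edges weight 1.

Let $\Lambda$ be any set of edges of $T$ containing the long edges. For an edge $e$ of $S$, let $b_\Lambda(e)$ be the least weight of a cut in $T\setminus\Lambda$ that separates the taxa on the two sides of $e$. Put
$$F(\Lambda)=\{e:b_\Lambda(e)\ge2\},\qquad N(\Lambda)=|\Lambda|+|F(\Lambda)|.$$
Since $T$ lacks a split of $S$, we always have $N(\Lambda)\ge1$.

A component *straddles* $e$ if it has taxa on both sides of $e$. We use the following count twice. If the leaves of a tree without degree-two nodes are partitioned into $k$ classes, then at most $2(k-1)$ edges are straddled by no class. Indeed, removing those edges leaves at most $k$ parts containing leaves, and every other part meets at least three removed edges.

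### The Repair Region

Consider the following conditions on an internal node $v$ of $S$.

1. Every edge at $v$ has $b_\Lambda=1$.
2. The same component $J$ of $T\setminus\Lambda$ straddles all these edges.

Given these conditions, let $J^\circ$ be the subtree spanned by the taxa of $J$, with degree-two nodes suppressed. Each edge $e$ at $v$ corresponds to an edge $f_e$ of $J^\circ$ with the same split. These edges surround a subtree $T_v$ with $\deg v-2$ nodes. The last condition is:

3. Every edge of $J^\circ$ that meets $T_v$ is a single edge of $T$.

Call $v$ *regular* if all three conditions hold. Then $f_e$ is the only one-edge cut for $e$. It is therefore not tiny, and it is the same for both ends of $e$ if both are regular. For a leaf $v$, put $T_v=\{v\}$.

The *defects* are the irregular internal nodes, the root of $S$, and the branch points of the subtree that spans these nodes. Call an internal node *free* if it is within distance 5 of a defect. As long as some other node has two free neighbors, make it free too. All remaining nodes, including the leaves, are *kept*.

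Let $S^*$ consist of the edges with a free end. Their kept ends are the *terminals*. Each terminal meets exactly one edge of $S^*$.

The kept part of $T$ consists of the trees $T_v$ for kept $v$, and the edges $f_e$ for $e\notin S^*$. Let $T^*$ consist of all other edges of $T$, so that $\Lambda\subseteq T^*$. Identify a terminal $u$ with the unique node of $T_u$ that meets $T^*$, and write $Z_u$ for its fitted state. Then $S^*$ and $T^*$ are forests with the same leaves.

Replacing $T^*$ by a binary refinement $S^\circ$ of $S^*$ gives a binary tree that displays $S$. Binary trees on $n$ taxa have equally many nodes and edges. Hence $T^*$ and $S^\circ$ have equally many edges and equally many components.

**Lemma 5**

(a) *$S^*$ and $T^*$ have at most $CN(\Lambda)$ edges.*

(b) *If $e$ has a regular end, no path in $T\setminus\Lambda$ that avoids $f_e$ joins $T_v$ to $T_w$ for kept nodes $v,w$ on opposite sides of $e$.*

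(c) *Each terminal $u$ has a set of* anchors, *which are nodes within distance 5 of $u$ whose clades contain no defect, with the following property. Let $\mathrm{Fail}_u$ be the event that the anchors are uniform in some state $y$ but $Z_u\ne y$. Then $\hat P(\mathrm{Fail}_u)\le\varepsilon^2$.*

**Proof.** Suppose that $v$ satisfies conditions 1 and 2, and let $e$ be any edge of $S$. At each node of $T_v$, two of the three branches of $J^\circ$ contain only taxa on $v$'s side of $e$. This shows that the trees $T_v$ are disjoint.

It also proves (b). At least one of those two branches avoids $f_e$, so the node remains connected to a taxon on its own side. But removing $f_e$ separates the taxa on the two sides.

(a) At most $2|\Lambda|$ edges have $b_\Lambda=0$, so condition 1 fails at no more than $CN(\Lambda)$ nodes. If condition 1 holds and condition 2 fails, then $v$ is the most recent common ancestor of the taxa of some component. This happens at no more than $|\Lambda|+1$ nodes.

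If an edge of $J^\circ$ is subdivided in $T$, then a part of $J$ without taxa hangs from it. That part contains an end of an edge of $\Lambda$. So condition 3 fails at no more than $4|\Lambda|$ nodes.

Adding branch points at most doubles the number of defects. Each node made free in the last step merges two components of the free set. Since degrees are bounded, (a) follows.

(c) A leaf is its own anchor. Let $u$ be internal, and let $O$ be the set of internal nodes within distance 4 of $u$. Each neighbor of $O$ heads a branch of $S$ pointing away from $u$. At most two of these branches contain defects, since otherwise $O$ would contain a branch point of the subtree spanning the defects. The heads of the other branches are the anchors. The clade of an anchor has only regular internal nodes, so it corresponds to a pendant subtree of $T$.

Condition on the site and on $Q$. Define the *ratio* of a partial likelihood vector to be its largest entry at a state other than $y$, divided by its entry at $y$. Ratios are submultiplicative at nodes. Crossing an edge that is not long turns a ratio $\varrho$ into at most $2\varrho+\varepsilon^{0.9}$. After crossing an edge $f_e$, the ratio is also at most $C\varepsilon^{-1.1}$.

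We claim that if $w$ has a defect-free clade and $\{w\}$ is uniform in state $y$, then the ratio at the top of $T_w$ is at most $\varepsilon$. Leaves have ratio zero. For internal $w$, induction covers all but at most one of its descendants three levels down.

Subtrees not containing the exception send ratios at most $C\varepsilon^{0.9}$. The exception sends a ratio at most $C\varepsilon^{-1.1}$. At each of the three levels, this is combined with at least one ratio of the former kind. The successive bounds are $C\varepsilon^{-0.2}$, $C\varepsilon^{0.7}$ and $C\varepsilon^{1.6}\le\varepsilon$, which proves the claim.

Now suppose that the anchors are uniform in state $y$. Condition also on the states just across the at most two edges $f_e$ that lead from $O$ toward defects. Consider an assignment of states to $\bigcup_{v\in O}T_v$ with $Z_u\ne y$. Let $O'$ be the connected set of these nodes that contains $u$ and has states other than $y$. Reset $O'$ to $y$.

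There are $|O'|+2$ edges leaving $O'$. Each edge toward a defect multiplies the posterior weight by at least $c\varepsilon^{1.1}$. Each other edge multiplies it by at least $c\varepsilon^{-0.9}$. The edges and nodes within $O'$ contribute a factor at least $c$.

If no edge toward a defect occurs, the weight grows by at least $c\varepsilon^{-2.7}$. Otherwise $|O'|\ge5$, and it grows by at least $c\varepsilon^{-4.5+2.2}$. There are at most $C$ assignments, so the conditional probability of $Z_u\ne y$ is at most $C\varepsilon^{2.3}\le\varepsilon^2$. $\square$

Lemmas 4(a) and 5(c) give, for every terminal $u$,
$$\hat P(Z_u\ne Y_u)\le C\varepsilon.\tag{6}$$
If terminals $u,w$ are joined in $T$ by at most $2M$ edges that are not long, then $\hat P(Z_u\ne Z_w)\le2MK\varepsilon$. By (6) and Lemma 4(c),
$$d(u,w)\le2MK+C,\tag{7}$$
provided that $W$ exceeds this bound.

### A Parsimony Inequality

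For states $z$ at the terminals of a forest $\mathcal F$, let $\ell_{\mathcal F}(z)$ be the least number of changes in an extension of $z$ to $\mathcal F$. Let $\ell^w_{\mathcal F}(z)$ be the least total weight of the changes.

Let $R$ be a tree whose internal nodes have degree at least three, rooted at a leaf $\rho$. Let $\mathcal F$ be a forest whose terminals are the leaves of $R$, and suppose that $k$ of its components contain terminals. Call an edge of $R$ *bad* if at least two edges of $\mathcal F$ must be cut to separate its two sides.

The *apex* of a component is the highest node of the subtree of $R$ spanned by its terminals. An internal node of $R$ is *exceptional* if it is an apex, or an end of an edge that no component straddles. There are at most $5(k-1)$ exceptional nodes. We say that $z$ *crosses* an edge if it is nonconstant on both sides of it.

**Lemma 6** *There is a binary refinement $R^\circ$ of $R$ with the following property. Let $y$ assign states to the nodes of $R$, and let $z$ be its restriction to the leaves. Suppose that the subtree $\Gamma$ spanning the edges on which $y$ changes contains no exceptional node. Then*
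$$\ell_{R^\circ}(z)\le\ell_{\mathcal F}(z)+\sum_{e\text{ bad and crossed by }z}\kappa_e.$$

**Proof.** Resolve exceptional nodes arbitrarily. At any other internal node $v$, proceed as follows.

- For each child edge, choose a *representative* terminal below it, in a component that straddles it.
- For each component used, choose an *upper* terminal not below $v$. One exists because $v$ is not an apex.
- Take the subtrees of $\mathcal F$ spanned by the chosen terminals. Merge the upper terminals into one node, and attach to that node a leaf standing for the parent edge.

Resolve $v$ by any binary refinement of the resulting tree. This defines $R^\circ$.

Assume that $z$ is nonconstant. The crossed edges form a subtree of $\Gamma$, which we call the *core*. If there are none, let the core be an internal node of $\Gamma$ at which $z$ is constant on every branch. Such a node is found by walking into a nonconstant branch as long as one exists. In either case, $z$ is constant on each branch hanging from the core.

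Let $h$ be the top of the core. Every component whose span meets the core has a terminal not below $h$, because the core contains no apex.

For each child branch hanging from a core node, take that node's representative. For each component involved, take a terminal not below $h$, using the choice made at $h$ if there was one. Merge these upper terminals and attach a leaf, as above. This gives a tree $T'$ whose leaves correspond to the hanging branches. Since $z$ is constant on the merged terminals, $\ell_{T'}(z)\le\ell_{\mathcal F}(z)$.

Let $e$ be a core edge that is not bad. All representatives below $e$ belong to the single component that straddles $e$, and one edge of that component separates its two sides. Hence $T'$ displays the split of $e$.

Cut the core and $T'$ at all these splits, obtaining corresponding blocks. Fix an optimal extension of $z$ on $T'$, and give each cut edge the state at its upper end in $T'$. Each block now has states on its boundary edges. It suffices to compare scores block by block.

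Suppose that a block of the core is a single node $v$. The corresponding block of $T'$ is then the tree used to resolve $v$. Indeed, the representatives in hanging branches are the same. Across a cut edge, the choice of terminal is immaterial, because the unique straddling component displays the split. Refinement cannot increase a parsimony score, so this block costs no more in $R^\circ$ than in $T'$.

Any other block has $j\ge1$ internal edges, all bad and crossed, and $a\ge4$ boundary edges. If its boundary has $i$ distinct states, it costs at least $i-1$ in $T'$. In $R^\circ$, give the whole block the most frequent boundary state. This costs $0$ if $i=1$, at most $a-2$ if $i=2$, and at most $a-1$ if $i\ge3$. The excess is therefore at most
$$a-3=j+\sum_v(\deg v-3)\le\sum_e\kappa_e,$$
where the sums run over the nodes and the internal edges of the block. $\square$

### Proof of Theorem 2

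Let $g$ be the number of long edges. Let $N\ge1$ be the minimum of $N(\Lambda)$ over all sets $\Lambda$ containing the long edges. The constants $K$ and $\eta$ are specified in Step 4.

**Step 1: Choosing the region.** A forest with $p$ nodes and degrees at most three can be cut into pieces with fewer than $2M$ nodes by removing at most $p/M$ edges. To do so, root it and repeatedly remove a minimal subtree with at least $M$ nodes.

Let $\Lambda_1$ attain the minimum $N$. By Lemma 5(a), we can choose $M_1$ so that cutting $T^*(\Lambda_1)$ in this way takes at most $\eta N$ edges. Let $\Lambda_2$ consist of these edges and the long edges. By (7), the terminals in any component of $T^*(\Lambda_1)\setminus\Lambda_2$ are within distance $2M_1K+C$ of one another. So the paths between terminals of a common component cover $O(N)$ edges of $S$.

Suppose that $e$ is on none of these paths and is not in $S^*(\Lambda_1)$. Label each kept tree $T_v$ by the side of $e$ containing $v$. Label each component of $T^*(\Lambda_1)\setminus\Lambda_2$ by the common side of its terminals, or arbitrarily if it has none. Only $f_e$ carries a change, so $b_{\Lambda_2}(e)\le1$. It follows that $N(\Lambda_2)=O(N)$.

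From now on, $S^*$ and $T^*$ are the forests belonging to $\Lambda_2$. They have $O(N)$ edges, with a constant that is now fixed. Choose $M_2$ so that at most $\eta N$ further cuts divide $T^*$ into pieces with fewer than $2M_2$ nodes. Let $D\ge10$ exceed the bound (7) for both $M_1$ and $M_2$. We increase $D$ once more in Step 3, and then put $W=5D$.

**Step 2: From likelihood to parsimony.** Replace $T^*$ by a binary refinement $S^\circ$ of $S^*$, to be chosen in Step 3. Give the new edges length $\varepsilon$, and leave all other parameters unchanged. Let $\Delta$ be the resulting gain in log-likelihood per site.

For either forest $\mathcal G$, let $P_{\mathcal G}$ be the product, over its components, of the probability under $Q$ of the states $Z$ at their terminals. By reversibility, the ratio of the new to the old likelihood at a site is the posterior mean of $P_{S^\circ}/P_{T^*}$. Jensen's inequality gives
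$$\Delta\ge\hat E\log P_{S^\circ}-\hat E\log P_{T^*}.\tag{8}$$

Root every component of each forest at a terminal. By (6), every terminal $u$ satisfies $\hat E[-\log\pi(Z_u)]=\chi+O(\varepsilon)$, where $\chi=-\sum_a\bar\pi(a)\log\pi(a)$. Let $k_0$ be the common number of components.

Lemma 4(a) and (6) give $\hat E\ell_{S^\circ}(Z)=O(\varepsilon N)$, by using the states $Y$ at free nodes. Keeping only a most parsimonious extension in $P_{S^\circ}$, we obtain
$$-\hat E\log P_{S^\circ}\le k_0\chi+\lambda\,\hat E\ell_{S^\circ}(Z)+O(\varepsilon N).\tag{9}$$

For an edge $f$ of $T^*$ directed from $x$ to $x'$, put $\mathrm{cost}(f)=\hat E[-\log M_f(Z_x,Z_{x'})]$. Let $\mathcal U$ consist of the site, $Q$, and the states on the kept part of $T$. Let $Z^*$ be the states at the internal nodes of $T^*$. By the definition of the posterior distribution,
$$-\hat E\log P_{T^*}=k_0\chi+\sum_{f\in T^*}\mathrm{cost}(f)-\mathrm{Ent}(Z^*\mid\mathcal U)+O(\varepsilon N),\tag{10}$$
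where $\mathrm{Ent}$ denotes conditional entropy.

The bounds on $M_f$ give $\mathrm{cost}(f)\ge c\min(t_f,1)$ and $\mathrm{cost}(f)\ge p_f\log(1/(Ct_f))$. Thus a long edge costs at least $K\varepsilon\lambda/2$. Any other edge costs at least $w_fp_f\lambda-o(\varepsilon\lambda)$. For tiny edges, this uses $p_f=o(\varepsilon)$, which follows from (5).

It remains to bound the entropy. Call the non-root terminals *supplied*. Call an internal node supplied if an edge that is not long joins it to a supplied child.

Suppose that $j$ internal nodes are unsupplied. Of their $2j$ child edges, at least $j$ lead to supplied nodes, and these edges must be long. On the other hand, at most $j$ long edges lead to unsupplied nodes. Hence $j\le g$, and at least $g/2$ long edges lead to supplied nodes.

Apply the chain rule for entropy, first to the supplied nodes from the bottom up, and then to the unsupplied nodes from the top down. There are three cases.

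*(i) The node $x$ has two supplied children $x_1,x_2$, and neither child edge is long.* Let $\beta=\hat P(Z_{x_1}=Z_{x_2}\ne Z_x)$. Let the child edges have lengths $t_1,t_2$, and let $f$ be the parent edge. On the event defining $\beta$, reset $Z_x$ to the state of its children.

If $f$ carried a change before the reset, the old posterior weight is at most $Ct_1t_2$ times the new one. Otherwise it is at most $Ct_1t_2/\min(t_f,1)$ times the new one, and the new configuration has a change on $f$. By (5), $\beta\le Ct_1t_2\le C\varepsilon^2\lambda^4$.

The children disagree with probability at most $2K\varepsilon$. Therefore $\mathrm{Ent}(Z_x\mid Z_{x_1},Z_{x_2})=O(\varepsilon)$.

*(ii) The node $x$ is supplied but is not as in (i).* There are at most $g+j$ such nodes. Choose an edge $f$ that is not long and joins $x$ to a supplied child. By Gibbs' inequality and reversibility, the entropy of $Z_x$ given that child and $Q$ is at most $\mathrm{cost}(f)+O(\varepsilon)$. We say that $f$ is *canceled*.

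*(iii) The node $x$ is unsupplied.* The entropy of $Z_x$ given its parent and $Q$ is at most the cost of its parent edge. We cancel that edge.

The canceled edges are distinct, and there are at most $3g$ of them. No long edge leading to a supplied node is canceled.

Let $\Lambda_3$ consist of $\Lambda_2$, the further cuts from Step 1, and the canceled edges. Put $\mathcal F=T^*\setminus\Lambda_3$. Then
$$|\Lambda_3|\le4g+2\eta N.\tag{11}$$
Since $\sum_{f\in\mathcal F}w_fp_f\ge\hat E\ell^w_{\mathcal F}(Z)$, equations (8)–(10) give
$$\frac\Delta\lambda\ge\frac{K\varepsilon g}4+\hat E\big[\ell^w_{\mathcal F}(Z)-\ell_{S^\circ}(Z)\big]-o(\varepsilon)N.\tag{12}$$

**Step 3: Comparing the parsimony scores.** By Lemma 5(b), the terminals of each component of $\mathcal F$ lie in a single component of $S^*$. By (7), they are within distance $D$ of one another. Apply Lemma 6 to each component of $S^*$, and let $S^\circ$ be the resulting refinement. Because $S^*$ and $T^*$ have equally many components, there are at most $5|\Lambda_3|$ exceptional nodes in all.

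Let $\mathcal E$ be the set of edges of $S^*$ whose two sides cannot be separated in $\mathcal F$ by a cut of weight less than 2. It contains all bad edges. By Lemma 5(b), the internal ends of edges in $\mathcal E$ are defects.

Also $F(\Lambda_3)\subseteq\mathcal E$. Indeed, an edge of $F(\Lambda_3)\subseteq F(\Lambda_2)$ has no regular end and so lies in $S^*$. Any cut for it in $\mathcal F$ is a cut in $T\setminus\Lambda_3$, as one sees by labeling the kept part by sides. The minimality of $N$ now gives
$$|\mathcal E|\ge N-|\Lambda_3|.\tag{13}$$

Let $\tilde Y$ equal $Z$ at terminals and $Y$ at free nodes. Call an edge of $S^*$ *active* if $\tilde Y$ changes on it. An active edge has an end that is not calm, or a terminal end $u$ at which $\mathrm{Fail}_u$ occurs. Hence, for edges $e,e'$ within distance $4D$,
$$\hat P(e\text{ and }e'\text{ are active})\le C\varepsilon\,\omega(e,e')+o(\varepsilon),\tag{14}$$
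where $\omega(e,e')$ is taken along the shortest path containing both edges.

Within each component of $S^*$, link active edges that are within distance $3D$. Call the connected classes *bursts*.

Identify the states with the integers modulo $r$. For a burst $\mathcal C$, let $y_{\mathcal C}$ have the same increments as $\tilde Y$ on $\mathcal C$ and no others. Let $z_{\mathcal C}$ be its restriction to the terminals. On each component, $Z$ is a constant plus $\sum z_{\mathcal C}$.

Parsimony scores are subadditive under this sum. On $\mathcal F$ they are additive, because the terminals of a component of $\mathcal F$ span a subtree of $S^*$ that meets at most one burst. Thus
$$\ell_{S^\circ}(Z)-\ell^w_{\mathcal F}(Z)\le\sum_{\mathcal C}\big[\ell_{S^\circ}(z_{\mathcal C})-\ell^w_{\mathcal F}(z_{\mathcal C})\big].\tag{15}$$

Call a burst *ordinary* if the subtree it spans has diameter at most $D$ and contains no exceptional node. Let $X$ count the active edges in all other bursts. These other bursts contribute at most $X$ to (15).

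We bound $\hat EX$. An edge in a burst of diameter greater than $D$ has an active edge at distance between $D/2-2$ and $4D$. Suppose instead that the span of a burst has diameter at most $D$ and contains an exceptional node $x$. Then each edge $e$ of the burst has a partner $e'$ in it such that $x$ lies on the shortest path containing $e$ and $e'$. Summing (14) over these pairs and using (4), we find
$$\hat EX\le C\varepsilon\gamma^{D/2}|S^*|+C\varepsilon|\Lambda_3|+o(\varepsilon)N.\tag{16}$$

Now take $e\in\mathcal E$, with lower node $v$ in the rooted tree $S$. Suppose that no event $\mathrm{Fail}_u$ occurs within distance $W$ of $v$. Let $\mathcal C$ be an ordinary burst whose span $\Gamma$ contains an end of $e$. On nodes within distance 2 of $\Gamma$, the difference $\tilde Y-y_{\mathcal C}$ is a constant $a$.

We claim that if the inside or the outside of $e$ is uniform in state $y$, then $z_{\mathcal C}=y-a$ on all terminals on that side of $e$.

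The function $y_{\mathcal C}$ is constant on each branch hanging from $\Gamma$. Such a branch contains, within distance 2 of $\Gamma$, either a terminal or a node that is not a proper ancestor of $v$. It therefore suffices to show that $\tilde Y=y$ at these nodes and at terminals in $\Gamma$, on the side in question. A free node of this kind belongs to the uniform set. The anchors of a terminal belong to it too, because they lie on the same side of $e$ and their clades contain no defect. This proves the claim.

The claim has two consequences.

- If an ordinary burst crosses $e$, then $\mathrm{Conflict}_e$ occurs. At most one ordinary burst can cross $e$.
- If $\mathrm{Clean}_e$ occurs, then $\tilde Y$ differs between $v$ and a sibling of $v$. So $e$ or an adjacent edge is active. If the burst of that edge is ordinary, then $z_{\mathcal C}$ is a two-state character with the split of $e$. Its term in (15) is then at most $1-2=-1$.

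A burst can play the second role for only one edge $e$, and an active edge is adjacent to at most $2B$ edges. Applying Lemma 6 to the remaining ordinary bursts, and Lemma 5(c) to the failure events, we obtain
$$\hat E\big[\ell^w_{\mathcal F}(Z)-\ell_{S^\circ}(Z)\big]\ge\sum_{e\in\mathcal E}\big[\hat P(\mathrm{Clean}_e)-\kappa_e\hat P(\mathrm{Conflict}_e)\big]-C\,\hat EX-o(\varepsilon)N.$$

Choose $D$ so large that the first term of (16) contributes at most $\eta\varepsilon N$ here. Lemmas 1 and 4(b) then give
$$\hat E\big[\ell^w_{\mathcal F}(Z)-\ell_{S^\circ}(Z)\big]\ge\varepsilon\big(0.03|\mathcal E|-C_1|\Lambda_3|-\eta N-o(1)N\big),\tag{17}$$
where $C_1$ depends only on $r$ and $B$. In particular, $C_1$ does not depend on $K$ or $\eta$.

**Step 4: Conclusion.** Combining (11), (12), (13) and (17),
$$\frac{\Delta}{\varepsilon\lambda}\ge\Big(\frac K4-4(C_1+1)\Big)g+\big(0.03-(2C_1+3)\eta-o(1)\big)N.$$
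Take $K=16(C_1+1)$ and $\eta=0.01/(2C_1+3)$. For $\varepsilon_0$ small enough and $C_0$ large enough, $\Delta\ge0.01\,\varepsilon\lambda N\ge0.01\,\varepsilon\lambda$.

The repaired tree displays $S$. The event that we imposed on the data did not depend on $T$ or on the fitted model. Letting $t_{\min}\to0$ completes the proof. $\square$

## References

Allen BL, Steel M. 2001. Subtree transfer operations and their induced metrics on evolutionary trees. *Ann Comb.* 5:1–15.

Allman ES, Long C, Rhodes JA. 2019. Species tree inference from genomic sequences using the log-det distance. *SIAM J Appl Algebra Geom.* 3:107–127.

Chifman J, Kubatko L. 2015. Identifiability of the unrooted species tree topology under the coalescent model with time-reversible substitution processes, site-specific rate variation, and invariable sites. *J Theor Biol.* 374:35–47.

Clancy D, Lyu H, Roch S, Sly A. 2025. Likelihood-based root state reconstruction on a tree: sensitivity to parameters and applications. arXiv:2501.13208.

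Dasarathy G, Nowak R, Roch S. 2015. Data requirement for phylogenetic inference from multiple loci: a new distance method. *IEEE/ACM Trans Comput Biol Bioinform.* 12:422–432.

DeGiorgio M, Degnan JH. 2010. Fast and consistent estimation of species trees using supermatrix rooted triples. *Mol Biol Evol.* 27:552–569.

Kubatko LS, Degnan JH. 2007. Inconsistency of phylogenetic estimates from concatenated data under coalescence. *Syst Biol.* 56:17–24.

Mendes FK, Hahn MW. 2018. Why concatenation fails near the anomaly zone. *Syst Biol.* 67:158–169.

Rickert DA, Fan W-T, Hahn MW. 2025. Inconsistency of parsimony under the multispecies coalescent. arXiv:2407.02634.

Roch S, Nute M, Warnow T. 2019. Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. *Syst Biol.* 68:281–297.

Roch S, Sly A. 2017. Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probab Theory Relat Fields* 169:3–62.

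Roch S, Steel M. 2015. Likelihood-based tree reconstruction on a concatenation of aligned sequence data sets can be statistically inconsistent. *Theor Popul Biol.* 100:56–62.

Štefankovič D, Vigoda E. 2011. Fast convergence of Markov chain Monte Carlo algorithms for phylogenetic reconstruction with homogeneous data on closely related species. *SIAM J Discrete Math.* 25:1194–1211.

Stoltz M, Baeumer B, Bouckaert R, Fox C, Hiscott G, Bryant D. 2021. Bayesian inference of species trees using diffusion models. *Syst Biol.* 70:145–161.

Tavaré S. 1984. Line-of-descent and genealogical processes, and their applications in population genetics models. *Theor Popul Biol.* 26:119–164.

Tuffley C, Steel M. 1997. Links between maximum likelihood and maximum parsimony under a simple model of site substitution. *Bull Math Biol.* 59:581–607.
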